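# Measuring the Solution's Structure: The Gradient Complexity of Estimating Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Rest-Katyusha sets its restart period from a restricted strong convexity (RSC) constant, and its adaptive version tries to estimate that constant while it runs. We ask how many gradients such an estimate requires. For quadratic losses, the ordinary strong convexity constant can be measured in polylogarithmically many restart periods. We show that in high dimension the restricted constant at sparsity $s$ takes $\tilde\Theta(s)$ periods. With $n$ components and restricted condition number $\kappa\ge n$, a constant-factor estimate of the smallest sparse eigenvalue costs $\tilde\Theta(s\sqrt{n\kappa})$ component gradients. The same holds for the effective RSC constant of normalized designs. We also determine how the cost for the sparse eigenvalue falls as the permitted error grows. The lower bounds apply to all randomized adaptive algorithms and need no computational assumption.

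## 1 Introduction

Sparse estimators are commonly computed by solving
$$\min_{x\in\mathbb R^d}\ f(x)+\lambda\|x\|_1,\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where each $f_i$ is convex and $L$-smooth. In high dimension $f$ is usually not strongly convex. Both the statistical error and the speed of first-order methods are then governed by its curvature along nearly sparse directions [2, 3].

### 1.1 Restarts and unknown curvature

Tang, Golbabaee, Bach and Davies [1] restart Katyusha [4] with a period of $\Theta(n+\sqrt{nL/\mu_c})$ component gradients, where $\mu_c$ is an effective RSC constant. After a warm start, each period reduces their error bound by a constant factor, down to statistical accuracy. Since $\mu_c$ is unknown, they also propose a heuristic that doubles or halves a running estimate of it.

Under growth conditions one can avoid estimation, at a logarithmic cost, by trying several periods [5, 6]. But the restricted curvature matters beyond tuning, because it also enters the statistical error bound [3]. This leads to our question: *how many gradients does it take to measure the RSC constant?*

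For the ordinary strong convexity constant of a quadratic, measuring costs about as much as optimizing. Logarithmically many steps of inverse iteration suffice, and each is a ridge problem (compare [7]).

### 1.2 Restricted eigenvalues and matrix–vector lower bounds

Checking restricted eigenvalue or isometry conditions of an explicit matrix is NP-hard [8, 9], and there is evidence of average-case hardness [10]. These results concern running time and do not bound the number of gradients.

Gradients of a quadratic are matrix–vector products. In that model, lower bounds with a square-root dependence on the gap or condition number are known for eigenvectors and eigenvalues [11, 12] and for sampling and linear systems [13, 14]. Joint rank–accuracy bounds for low-rank approximation appear in [15]. None of these involves sparsity. Rashtchian et al. [16] treat planted sparse structures under bounded-precision queries, without a condition number. We know of no earlier bound for restricted curvature in which sparsity and conditioning multiply, even for $n=1$.

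The reduction of adaptive algorithms to block Krylov methods [13, 14] does not directly give such a product. It allows a $T$-query algorithm both block size $T$ and depth $T$. It also needs rotation invariance, which a sparse signal breaks.

### 1.3 This work

We determine the complexity up to logarithmic factors. The upper bound runs Katyusha on $\tilde O(s)$ random ridge problems. Our main result is the matching lower bound. It implies that estimating $\mu_c$ and then restarting accordingly loses a factor $\tilde\Omega(\sqrt s)$ in the worst case, even if the estimate is allowed to be crude.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and tildes hide logarithmic factors in the parameters.

## 2 Probing the curvature with Katyusha

Let $f$ be quadratic with Hessian $A$. The RSC assumption of [1] reads
$$\tfrac12u^\top Au\ge\tfrac\gamma2\|u\|_2^2-\tau\|u\|_1^2\qquad\text{for all }u.\tag{2}$$
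With the standard choice of regularization, the effective constant at sparsity $s$ is $\gamma/2-32\tau s$. We study its best value and, alongside it, the sparse eigenvalue:
$$\mu_c(A)=\sup_{\tau\ge0}\min_{\|u\|_2=1}\Big[\tfrac12u^\top Au+\tau(\|u\|_1^2-32s)\Big],\qquad \mu_s(A)=\min_{\|u\|_2=1,\ \|u\|_0\le s}\tfrac12u^\top Au .$$
We write $\mu_\bullet$ for either one. By the minimax theorem,
$$\mu_\bullet(A)=\min_{\pi\in\mathcal P_\bullet}\tfrac12\,\mathbb E_{u\sim\pi}\,u^\top Au.\tag{3}$$
Here $\mathcal P_c$ is the set of laws on the unit sphere with $\mathbb E\|u\|_1^2\le32s$, and $\mathcal P_s$ is the set of laws on $s$-sparse unit vectors. Thus $\mu_c\le\mu_s$. Both constants are monotone and homogeneous in $A$, and $\mu_\bullet(A+tI)=\mu_\bullet(A)+t/2$.

**Definition 2.1.** An algorithm solves $\mathrm{Test}_\bullet(\mu,K)$ if, with probability at least $2/3$, it answers *large* when $\mu_\bullet(A)\ge\mu$ and *small* when $\mu_\bullet(A)\le\mu/K$. We write $\kappa=L/\mu$ and assume $\kappa\ge2$.

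An estimator with $\mu_\bullet/K<\hat\mu\le\mu_\bullet$ solves this test. Conversely, running the test with $K=2$ at $\mu=L/2,L/4,\dots$, with majority votes, gives an estimate within a factor of four.

Algorithm 1 produces Gaussian vectors whose covariance is a smoothed version of $A$. It builds them from shifted linear systems, as is usual for matrix functions [17].

> **Algorithm 1.** Probe-Katyusha$(\mu,K,m)$
>
> Set $t_j=1.01^jK\mu/3$, and let $\ell$ be the least index with $t_\ell\ge100(L+t_0)$.
>
> For $l=1,\dots,m$ and $j=1,\dots,\ell$, draw $g_{lj}\sim N(0,I_d)$ and use Katyusha to compute
> $$x_{lj}\approx\arg\min_x\ \tfrac12x^\top Ax+\tfrac{t_j}2\|x\|_2^2-t_j\langle g_{lj},x\rangle .$$
> Set $\hat\omega_l=\sum_j\sqrt{t_j-t_{j-1}}\,(g_{lj}-x_{lj})$ and $\hat B=\frac1m\sum_l\hat\omega_l\hat\omega_l^\top$.
>
> Answer *large* if $\mu_\bullet(\hat B)\ge1.1\,\mu/K$, and *small* otherwise.

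The last line makes no oracle calls, but it may take exponential time.

## 3 Complexity analysis

### 3.1 Assumptions

**A.1.** Each $f_i$ is quadratic with Hessian $0\preceq A_i\preceq LI$, and $A=\frac1n\sum_iA_i$. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Algorithms may be randomized and adaptive, and we count their worst-case number of queries.

Restricting to quadratics only strengthens the lower bound. The upper bound for $\mu_c$ also uses the column normalization customary for the Lasso.

**A.2.** A number $\nu\ge\mu$ with $\max_jA_{jj}\le\nu$ is known.

### 3.2 Main results

**Theorem 3.1.** *Assume A.1 and $K\ge3/2$. For $\mu_s$, take $m=\lceil Cs\log2d\rceil$. For $\mu_c$, assume A.2 and take $m=\lceil C(K\nu/\mu)s\log2d\rceil$. Then Algorithm 1 answers correctly with probability at least $0.9$, using*
$$O\Big(m\big(n+\sqrt{n\kappa/K}\big)\log^2(d\kappa K)\Big)$$
*queries.*

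**Theorem 3.2.** *There are absolute constants $C,c>0$ with the following property. Let $n,s\ge1$ and $K\ge2$, and suppose that*
$$\bar\kappa:=\frac{\kappa}{CK\log^3(2s)}\ge1,\qquad d\ge C(s\kappa)^5 .$$
*Under A.1, every algorithm that distinguishes $\mu_c(A)\ge\mu$ from $\mu_s(A)\le\mu/K$ with probability $2/3$ makes at least*
$$\frac{c\,s\sqrt{\bar\kappa\min\{n,\bar\kappa\}}}{\log(2s)\log(2K)}$$
*queries. This remains true under A.2 with $\nu=12\mu$.*

Since $\mu_c\le\mu_s$, the lower bound applies to both tests, and to any notion of restricted curvature that lies between the two.

**Corollary 3.3.** *Under the conditions of Theorem 3.2:*

1. *If $n\le\kappa/K$, the complexity of $\mathrm{Test}_s(\mu,K)$ is $\tilde\Theta\big(s\sqrt{n\kappa/K}\big)$.*
2. *For every $n$, the complexity of $\mathrm{Test}_s(\mu,2)$ is $\tilde\Theta\big(s\sqrt{\kappa\min\{n,\kappa\}}\big)$. The same holds for $\mathrm{Test}_c(\mu,2)$ under A.2 with $\nu=12\mu$.*

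**Proof technique.** The hard Hessian is a weighted Wishart matrix. One class of its columns supplies almost all the restricted curvature. Under the alternative, that class has reduced variance along a hidden sparse vector, as in the negatively spiked Wishart model used in [10]. The remaining columns have small trace but a wide spectrum, and they mask the first class. A determinant identity shows that $T$ adaptive queries expose only $\tilde O(T\sqrt{K/\kappa})$ dimensions of the first class. A moment argument shows that $\tilde\Omega(s)$ exposed dimensions are needed. Complete proofs are in the supplementary material.

**Why the costs multiply.** One might hope to pay $\sqrt\kappa$ once to remove the mask and then search among sparse directions, for a total of $s+\sqrt\kappa$. The determinant identity rules this out. The mask must in effect be removed again for each new dimension, however the queries are combined.

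**Scope.** The hard components have large rank, as in the usual finite-sum lower bounds [18]. Some such condition is necessary, since $n$ rank-one quadratics can be read off with $O(n)$ queries. For $\mu_c$, our bounds match only when $K$ and $\nu/\mu$ are at most polylogarithmic.

## 4 Consequences for adaptive restart

The lower bound is unchanged if all components are translated to have a common, known, $s$-sparse minimizer. It therefore covers procedures that run a solver on (1) and watch its progress, including adaptive Rest-Katyusha. Such a procedure may converge quickly. But for $n\le\kappa$, its running estimate cannot be a reliable constant-factor estimate of $\mu_c$ on all instances until it has spent the cost of $\tilde\Omega(s)$ periods.

One could instead seek a cheap, conservative estimate $\mu_0\le\mu_c$ and accept a longer period. This also has a polynomial cost.

**Corollary 4.1.** *Let $s\ge2$, $\kappa\ge Cns\log^3(2s)$ and $d\ge C(s\kappa)^5$. Suppose that a procedure returns $\mu_0\le\mu_c(A)$ with probability at least $2/3$ on every instance satisfying A.1. Then at least one of the following holds.*

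1. *The procedure makes $\tilde\Omega(\sqrt{sn\kappa})$ queries.*
2. *On some instance with $\mu_c\ge\mu$, it returns $\mu_0\le\mu/s$ with probability greater than $1/3$. A single Rest-Katyusha period based on $\mu_0$ then costs $\Omega(\sqrt{sn\kappa})$ queries.*

*Proof.* If the second alternative fails, answering *large* exactly when $\mu_0>\mu/s$ solves $\mathrm{Test}_c(\mu,s)$. Apply Theorem 3.2 with $K=s$. ∎

With $\mu$ given, a period costs only $O(\sqrt{n\kappa})$.

## 5 Conclusion

Restricted curvature is more expensive to measure than to use. Up to logarithms, the ratio equals the sparsity, and the optimal measurement consists of Katyusha runs on random ridge problems. The complexity of estimating $\mu_c$ without normalization remains open, as do the exact logarithmic factors and the smallest dimension in which the lower bound holds.

---

# Supplementary Material

Section A proves the upper bounds and Section B the lower bound. Unmarked vector norms are Euclidean. Besides standard concentration for Gaussian matrices [19], we use four published facts.

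**F1** [4]. Given an average of $n$ convex $L$-smooth functions plus a known $t$-strongly convex regularizer, Katyusha reduces the expected suboptimality by a factor $\epsilon$ with $O((n+\sqrt{nL/t})\log(1/\epsilon))$ queries.

**F2** [19, Theorem 9.1.1]. If $\Omega$ is an $m\times d$ standard Gaussian matrix, $\mathcal S\subset\mathbb R^d$ is bounded and $g\sim N(0,I_d)$, then
$$\mathbb E\sup_{y\in\mathcal S}\big|\|\Omega y\|-\sqrt m\|y\|\big|\le C\,\mathbb E\sup_{y\in\mathcal S}|\langle g,y\rangle|.$$

**F3** [20, Theorem 1]. Let $Z_1,\dots,Z_p$ be jointly Gaussian, each standard normal, with covariance at most $(1+\rho)I$. For $\varphi_l\ge0$, we have $\mathbb E\prod_l\varphi_l(Z_l)\le\prod_l\|\varphi_l(Z_l)\|_{1+\rho}$.

**F4** [21]. The average of at least $CR\log2d$ i.i.d. positive semidefinite $d\times d$ matrices, with mean $I$ and norm at most $R$, lies between $0.99I$ and $1.01I$ with probability at least $0.99$.

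## A Proof of Theorem 3.1 and Corollary 3.3

**The covariance.** With exact solves, $g_{lj}-x_{lj}=A(A+t_jI)^{-1}g_{lj}$. The exact probes $\omega_l$ are therefore i.i.d. $N(0,B)$, where $B=\psi(A)$ and
$$\psi(\lambda)=\sum_{j=1}^\ell\frac{(t_j-t_{j-1})\lambda^2}{(\lambda+t_j)^2}.$$
Compare this with the convex increasing function
$$\phi(\lambda)=\frac{\lambda^2}{\lambda+t_0}=\int_{t_0}^\infty\frac{\lambda^2\,dt}{(\lambda+t)^2}.$$
Each term of $\psi$ lies between $1/1.01$ and $1$ times the corresponding part of the integral. For $\lambda\le L$, the tail beyond $t_\ell$ is at most $\phi(\lambda)/100$. Hence $0.98\,\phi(A)\preceq B\preceq A$.

If $\mu_\bullet(A)\le\mu/K$, then $\mu_\bullet(B)\le\mu/K$. If $\mu_\bullet(A)\ge\mu$, then (3) and Jensen's inequality give
$$\mu_\bullet(B)\ge0.98\cdot\tfrac12\phi(2\mu)=\frac{0.98\,\mu}{1+K/6}\ge\frac{1.176\,\mu}K .$$

**Sampling error.** Let $B_m=\frac1m\sum_l\omega_l\omega_l^\top$.

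For $\mu_s$, apply F2 to the unit vectors of the $\binom ds$ subspaces $B^{1/2}\mathbb R^I$ with $|I|=s$. Its right side is at most $C\sqrt{s\log2d}$. So, with probability $0.99$, $\sqrt{\mu_s(B_m)}$ is within $1\%$ of $\sqrt{\mu_s(B)}$.

For $\mu_c$, apply F2 to the image of the $\ell_1$ ball under $B^{1/2}$, using $B_{jj}\le\nu$. With probability $0.99$,
$$\big|\|B_m^{1/2}u\|-\|B^{1/2}u\|\big|\le C\sqrt{\nu\log(2d)/m}\;\|u\|_1\quad\text{for all }u .$$
By (3) and the triangle inequality in $L^2(\pi)$, $\sqrt{\mu_c(B_m)}$ is within $0.01\sqrt{\mu/K}$ of $\sqrt{\mu_c(B)}$.

**Optimization error.** Note that $A_ix=\nabla f_i(x)-\nabla f_i(0)$. Start Katyusha at $0$, where the suboptimality is at most $t_j\|g_{lj}\|^2/2$, and apply F1 with $\epsilon=10^{-6}\mu/(K\ell t_\ell d)$. Then
$$\mathbb E\|\hat\omega_l-\omega_l\|^2\le\ell t_\ell\epsilon d=10^{-6}\mu/K.$$
By Markov's inequality, with probability $0.99$ the difference between $\sqrt{\mu_\bullet(\hat B)}$ and $\sqrt{\mu_\bullet(B_m)}$ is at most $0.01\sqrt{\mu/K}$.

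The answer is correct because $1.01+0.02<\sqrt{1.1}<0.99\sqrt{1.176}-0.02$. There are $m\ell$ solves, each with $t_j\ge K\mu/3$, which gives the query count. ∎

**Proof of Corollary 3.3.** Only the upper bound in part 2 for $n>\kappa$ remains. Sample $\lceil C\kappa\log2d\rceil$ components and let $A'$ be their average. By F4, applied after conjugation by $(A+\mu I)^{-1/2}$, the matrix $A'+\mu I$ is within a factor $1\pm0.01$ of $A+\mu I$ with probability $0.99$. The two cases become $\mu_\bullet(A')\ge0.98\mu$ and $\mu_\bullet(A')\le0.51\mu$. Under A.2 we also have $A'_{jj}\le2\nu$. Apply Theorem 3.1 to the sample with $K=3/2$. ∎

## B Proof of Theorem 3.2

Sections B.1–B.5 treat a single matrix, and Section B.6 passes to finite sums. Fix $s\ge1$, $K\ge2$ and $M\ge1$, and set
$$p=\lceil\log s\rceil+3,\quad J=\frac{s}{10^4p},\quad k=\frac J{\log8K},\quad T=\Big\lfloor\frac{kM}8\Big\rfloor,\quad\eta=\frac{c_0}{p^3}.$$
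Assume $T\ge1$ and $d\ge C_0(sKM)^5$. The absolute constant $c_0$ is chosen small, and then $C_0$ is chosen large. We write $o(1)$ for quantities that tend to zero as $C_0\to\infty$, uniformly in $s,K,M$. Note that $k\le s$, that $T\le sM$, and that $J$ is bounded below by an absolute constant.

### B.1 A determinant identity

Define the Chebyshev polynomials $U_j$ by $(1-\lambda z+z^2)^{-1}=\sum_jU_j(\lambda)z^j$. They are orthonormal for the semicircle law $\sigma$ on $[-2,2]$, and
$$U_iU_j=\sum_{l=0}^{\min(i,j)}U_{i+j-2l}.$$
Put
$$\varrho=e^{-1/M},\qquad\lambda_0=\varrho+\varrho^{-1},\qquad d\mathfrak m(\lambda)=\frac{d\sigma(\lambda)}{1-\varrho\lambda+\varrho^2}.$$

**Lemma B.1.** *Let $R,S$ be $T\times T$ matrices, with $R$ invertible and upper triangular and $S$ strictly upper triangular. Put $\Psi(\lambda)=(R+\lambda S)^{-1}$ and*
$$\Sigma=\int\Psi^\top\Psi\,d\mathfrak m,\qquad\Sigma_0=(\varrho^{-2}-1)\Psi(\lambda_0)^\top\Psi(\lambda_0).$$
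*Then $\det(\Sigma+\Sigma_0)=e^{2T/M}\det\Sigma>0$.*

*Proof.* The matrix $V=-SR^{-1}$ is nilpotent. Substituting it into the formal compositional inverse of $z/(1+z^2)$ gives a nilpotent $N$ with $N(I+N^2)^{-1}=V$. Hence
$$\Psi(\lambda)=F\sum_jU_j(\lambda)N^j,\qquad F=R^{-1}(I+N^2).$$
Suppose that a measure has $\int U_j=z^j$ for all $j$. By the product formula, the integral of $\Psi^\top\Psi$ against it is
$$(I-zN)^{-\top}\Big(\sum_l(N^l)^\top F^\top FN^l\Big)(I-zN)^{-1}.$$
Since $N$ is nilpotent, the determinant of this matrix is positive and independent of $z$.

The measure $\mathfrak m$ has this property with $z=\varrho$. Because $U_j(\lambda_0)=(\varrho^{-j}-\varrho^{j+2})/(1-\varrho^2)$, the measure $\varrho^2\mathfrak m+(1-\varrho^2)\delta_{\lambda_0}$ has it with $z=1/\varrho$. Thus $\det\Sigma=\det(\varrho^2(\Sigma+\Sigma_0))$. ∎

### B.2 The hard matrices

Let $\lambda_1,\dots,\lambda_T$ and $\omega_1,\dots,\omega_T$ be the nodes and weights of Gaussian quadrature for $\mathfrak m$. Define
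$$h_0=\frac1{4KM^2},\qquad r_0=\lfloor\eta d\rfloor,\qquad\Lambda=\frac{r_0h_0^2}{\varrho^{-2}-1},$$
and, for $1\le a\le T$,
$$h_a=h_0+\lambda_0-\lambda_a,\qquad r_a=\lceil\Lambda\omega_a/h_a^2\rceil+\lceil C_1(T+\log d)\rceil,$$
where $C_1$ is a large absolute constant. All $h_a$ lie in $[h_0,7]$.

Gaussian quadrature underestimates the integral of $(\lambda_0-\lambda)^{-1}$, whose even derivatives are positive. Therefore
$$\Lambda\sum_{a\ge1}\frac{\omega_a}{h_a}\le\Lambda\int\frac{d\mathfrak m}{\lambda_0-\lambda}=\frac{\Lambda\varrho}{1-\varrho^2}\le\frac{r_0h_0^2M^2}4=\frac{r_0h_0}{16K}.$$
The rounding and the added term in $r_a$ contribute $O(T(T+\log d))=o(1)\,r_0h_0/K$. Hence
$$\sum_{a\ge1}r_ah_a\le\frac{r_0h_0}{8K},\qquad r:=\sum_{a\ge0}r_a\le d.\tag{4}$$

Let $H$ be the $r\times r$ diagonal matrix with $r_a$ entries equal to $h_a$. For $G=[G_0,\dots,G_T]\in\mathbb R^{d\times r}$, set
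$$W=\frac{GHG^\top}{r_0h_0}.$$

- Under $\mathbb P_0$, the entries of $G$ are independent standard normals.
- For a unit vector $v$, the law $\mathbb P_v$ differs only in that the columns of $G_0$ are $N(0,I-\theta vv^\top)$, with $\theta=1-1/(8K)$.

The prior is $v=s^{-1/2}\sum_{j=1}^se_{i_j}$, where $i_1,\dots,i_s$ are uniformly random distinct indices. We write $\mathbb P$ for the resulting mixture.

**Lemma B.2.** *Under $\mathbb P_0$ and under each $\mathbb P_v$, with probability at least $0.99$, we have $\|W\|\le CKM^2p^3$, $\max_jW_{jj}\le3$, and respectively*
$$\|W^{1/2}u\|\ge\|u\|-\frac{\|u\|_1}{\sqrt{512s}}\ \text{ for all }u,\qquad\text{or}\qquad v^\top Wv\le\frac1{2K}.$$

*Proof.* The norm bound follows from $\|G\|^2\le Cd$. By chi-square concentration and a union bound, every row of every $G_a$ has squared norm at most $2r_a$. With (4), this bounds the diagonal.

Under $\mathbb P_v$ we likewise have $\|G_a^\top v\|^2\le2r_a$ for $a\ge1$, and $\|G_0^\top v\|^2\le r_0/(4K)$. With (4), this bounds $v^\top Wv$. Under $\mathbb P_0$, use $W\succeq G_0G_0^\top/r_0$ and apply F2 to the $\ell_1$ ball. ∎

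**Proposition B.3.** *For any algorithm making $T$ adaptive products with $W$, the laws of its observations under $\mathbb P_0$ and $\mathbb P$ are within $0.05$ in total variation.*

We prove this in Sections B.3–B.5. We may assume that the algorithm is deterministic and that its queries $x_1,\dots,x_T$ are orthonormal.

### B.3 Few dimensions are exposed

We reveal more than $Wx_t$, in two half-steps.

1. Reveal $g_t$, the component of $G^\top x_t$ orthogonal to $y_1,\dots,y_{t-1}$.
2. Let $y_t$ be the normalized component of $HG^\top x_t$ orthogonal to $y_1,\dots,y_{t-1}$. It is almost surely well defined. Reveal $z_t$, the component of $Gy_t$ orthogonal to $x_1,\dots,x_t$.

At any stage, let $X$ and $Y$ collect the vectors $x_j$ and $y_j$ whose half-steps have been performed. By Gaussian conditioning, as in [22], the conditional law of $G$ under $\mathbb P_0$ is that of
$$\bar G+P_X^\perp G'P_Y^\perp,\qquad\bar G=\sum_jx_jg_j^\top+\sum_jz_jy_j^\top,\tag{5}$$
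where $G'$ is an independent standard Gaussian matrix. In particular, given the past, $g_t\sim N(0,P_Y^\perp)$ and $z_t\sim N(0,P_X^\perp)$. The first half-step determines $G^\top x_t$ and $y_t$, and the second determines $Wx_t$.

We call the revealed sequence the *transcript*. For vectors in $\mathbb R^r$, and matrices with $r$ rows, a subscript $a$ selects the rows of class $a$. Let $B$ be the $T\times T$ lower triangular matrix with entries $B_{tj}=\langle y_{t,0},g_{j,0}\rangle$ for $j\le t$.

**Lemma B.4.** *At the end of the transcript, the event*
$$\mathcal G=\big\{\|Y_0\|_F^2\le k,\quad\|B\|^2\le4r_0,\quad\|B\|_F^2\le4r_0s\big\}$$
*has $\mathbb P_0$-probability at least $0.99$.*

*Proof.* Add to each $g_t$ an auxiliary standard Gaussian vector in $\operatorname{span}(y_1,\dots,y_{t-1})$. The resulting vectors are the columns of an $r\times T$ standard Gaussian matrix $\Gamma$. With probability $0.999$,
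$$\tfrac12r_aI\preceq\Gamma_a^\top\Gamma_a\preceq2r_aI\qquad\text{for all }a.$$

By construction, $G^\top X=\Gamma+YS$ with $S$ strictly upper triangular, and $HG^\top X=YR$ with $R$ invertible and upper triangular. Solving class by class gives
$$Y_a=h_a\Gamma_a\Psi(\lambda_a),\qquad\Psi(\lambda)=\big(R-(h_0+\lambda_0)S+\lambda S\big)^{-1}.$$
The entries of $\Psi$ are polynomials of degree less than $T$, so the quadrature is exact for $\Psi^\top\Psi$. In the notation of Lemma B.1,
$$I=\sum_aY_a^\top Y_a\succeq\tfrac\Lambda2(\Sigma+\Sigma_0),\qquad Y_0^\top Y_0\preceq2\Lambda\Sigma_0 .$$
Using $x\le-\log(1-x)$ on eigenvalues, we obtain
$$\|Y_0\|_F^2\le4\operatorname{tr}\big[(\Sigma+\Sigma_0)^{-1}\Sigma_0\big]\le4\log\frac{\det(\Sigma+\Sigma_0)}{\det\Sigma}=\frac{8T}M\le k .$$

Next compare $B$ with $Y_0^\top\Gamma_0$. On and below the diagonal, the total squared difference is at most the total squared norm of the auxiliary vectors, whose mean is at most $T^2/2$. Each entry of $Y_0^\top\Gamma_0$ above the diagonal has mean square at most one, because later columns of $\Gamma$ are independent of $y_t$. So $\|B-Y_0^\top\Gamma_0\|_F\le32T$ with probability $0.999$.

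Finally, $\|Y_0^\top\Gamma_0\|^2\le2r_0$, $\|Y_0^\top\Gamma_0\|_F^2\le2r_0k$, and $T^2=o(1)\,r_0$. ∎

### B.4 The likelihood ratio

Fix $v$ and put $\beta=8K-1$, so that $\theta=\beta/(1+\beta)$. Then
$$\frac{d\mathbb P_v}{d\mathbb P_0}=(1+\beta)^{r_0/2}\exp\big(-\tfrac\beta2\|G_0^\top v\|^2\big).$$
Write $c_t=\langle x_t,v\rangle$ and $\zeta_t=\langle z_t,v\rangle$. At any stage, define
$$\alpha=1-\|X^\top v\|^2,\qquad\Pi=I-Y_0Y_0^\top,\qquad w=w'+w'',$$
where $w'=\sum_jc_jg_{j,0}$ and $w''=\sum_j\zeta_jy_{j,0}$.

By (5), the conditional law of $G_0^\top v$ under $\mathbb P_0$ is $N(w,\alpha\Pi)$. The likelihood ratio $\mathcal L$ of the transcript so far therefore satisfies $\log\mathcal L=D-E$, where
$$D=\tfrac12\log\det\big[(1+\beta)(I+\beta\alpha\Pi)^{-1}\big],\qquad E=\tfrac\beta2w^\top(I+\beta\alpha\Pi)^{-1}w\ge\tfrac\theta2\|w\|^2 .$$
For $q\in[0,1]$, we have $1+\beta q\ge(1+\beta)^q$ and $(1+\beta\alpha q)/(1+\beta q)\ge1-\theta(1-\alpha)$. Applying these to the eigenvalues of $\Pi$ gives, for $\alpha\ge1/2$,
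$$D\le\tfrac12\|Y_0\|_F^2\log(1+\beta)+\tfrac{r_0}2\big[\theta(1-\alpha)+(1-\alpha)^2\big].\tag{6}$$

**First half-step.** Here $\alpha$ becomes $\alpha'=\alpha-c_t^2$, and under $\mathbb P_0$ the vector $w$ gains an $N(0,c_t^2\Pi)$ increment. Suppose $\alpha'\ge1/2$, and put
$$\Xi=c_t^2\beta\Pi(I+\beta\alpha'\Pi)^{-1}\preceq2c_t^2I.$$
Since $I+\beta\alpha\Pi=(I+\Xi)(I+\beta\alpha'\Pi)$, direct substitution gives
$$-\mathbb E_0[\Delta\log\mathcal L\mid\text{past}]\le\tfrac12\big[\operatorname{tr}\Xi-\log\det(I+\Xi)\big]+2c_t^2E\le r_0c_t^4+2c_t^2E.\tag{7}$$

**Second half-step.** Here $\Pi$ becomes $\Pi'=\Pi-y_{t,0}y_{t,0}^\top$. The ratio depends on $z_t$ only through $Z=\zeta_t/\sqrt\alpha$, which is conditionally standard normal under $\mathbb P_0$. Completing the square shows that under $\mathbb P_v$ it is conditionally $N(m_t,\sigma_t^2)$ for some $m_t$, with
$$1\le\sigma_t^{-2}=1+\alpha\beta\,y_{t,0}^\top(I+\beta\alpha\Pi')^{-1}y_{t,0}\le\frac{\det(I+\beta\Pi)}{\det(I+\beta\Pi')} .$$
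Telescoping gives
$$\sum_t\log(1/\sigma_t)\le\tfrac12\|Y_0\|_F^2\log(1+\beta).\tag{8}$$

Define the *cost* of this half-step as $\log(1/\sigma_t)+m_t^2/2$. It is known before $z_t$ is revealed. Let $\varphi$ be the density ratio of $N(m_t,\sigma_t^2)$ to $N(0,1)$. For $g$ standard normal and $\rho\ge0$,
$$\mathbb E_0\varphi^{1+\rho}=\sigma_t^{-\rho}\,\mathbb E\exp\Big(\tfrac\rho2\big[m_t^2+2m_t\sigma_tg-(1-\sigma_t^2)g^2\big]\Big)\le\sigma_t^{-\rho}e^{\rho(1+\rho)m_t^2/2}.$$
Hence
$$\log\|\varphi\|_{1+\rho}\le\rho\cdot\text{cost}.\tag{9}$$

**Two auxiliary laws.** Truncating likelihood ratios is a standard device in query lower bounds; compare [11]. Let $b=BX^\top v$, so that $b_t=\langle y_{t,0},w'\rangle$ after the first half-step of round $t$. Let $\chi=10^6sT/d$. The quantities $r_0\chi^2$, $T\chi$ and $ps\chi$ are all $o(1)$.

Before the first half-step of round $t$, check:

- (i) $\sum_{j\le t}c_j^2\le\chi$;
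- (ii) $\mathcal L\ge10^{-3}$.

Before the second half-step, check:

- (iii) $\sum_{j\le t}\|y_{j,0}\|^2\le k$;
- (iv) $\sum_{j\le t}b_j^2\le J$;
- (v) the total cost, including round $t$, is at most $s/p$.

Define a law $\mathbb Q_v$ on transcripts as follows. First half-steps always use the conditional law from $\mathbb P_0$. Second half-steps use the conditional law from $\mathbb P_v$ until one of (i)–(iv) fails, and that from $\mathbb P_0$ afterwards. Define $\mathbb Q'_v$ in the same way using (i)–(v). The *stopped transcript* is the part before the first failure of (i)–(iv).

**Lemma B.5.** *The laws of the stopped transcript under $\mathbb Q_v$ and $\mathbb P_v$ are within $o(1)$ in total variation. Moreover, $\mathrm{TV}(\mathbb Q_v,\mathbb Q'_v)\le5\cdot10^{-4}$.*

*Proof.* All expectations are under $\mathbb Q_v$, and all sums run over the stopped transcript. Its two laws differ only in first half-steps. Before each such half-step, (6) and (i)–(iii) give $E\le J+r_0\chi+7$. By (7), the Kullback–Leibler divergence between the stopped laws is at most
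$$r_0\chi^2+2\chi(J+r_0\chi+7)=o(1).$$
Pinsker's inequality proves the first claim.

Each second half-step increases $\log\mathcal L$, in conditional expectation, by a Gaussian divergence that is at least $m_t^2/2$. At the end of the stopped transcript, therefore,
$$\mathbb E\log\mathcal L\ge\tfrac12\mathbb E\sum m_t^2-o(1).\tag{10}$$

For an upper bound, consider the process $\|w'\|^2+2\langle w',w''\rangle$, which is at most $\|w\|^2$. Its conditional mean increment in a first half-step is $c_t^2\operatorname{tr}\Pi\ge c_t^2(r_0-T)$. In a second half-step it is $2\sqrt\alpha\,m_tb_t$. Hence
$$\mathbb E\|w\|^2\ge(r_0-T)\,\mathbb E(1-\alpha)-2\,\mathbb E\sum|m_tb_t| .$$
Combine this with (6) and $E\ge\theta\|w\|^2/2$. The terms $\frac12r_0\theta\,\mathbb E(1-\alpha)$ cancel. Using (iv), we are left with
$$\mathbb E\log\mathcal L\le\tfrac J2+\mathbb E\sum|m_tb_t|+o(1)\le\tfrac{3J}2+\tfrac14\mathbb E\sum m_t^2+o(1).$$
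Together with (10), this gives $\mathbb E\sum m_t^2\le8J$. By (8), the expected total cost is at most $5J$.

The laws $\mathbb Q_v$ and $\mathbb Q'_v$ can be coupled to agree unless this cost exceeds $s/p=10^4J$. Markov's inequality proves the second claim. ∎

### B.5 Averaging over the sparse vector

Let $\mathbb Q$ and $\mathbb Q'$ be the joint laws of the indices $i_1,\dots,i_s$ and the transcript, under $\mathbb Q_v$ and $\mathbb Q'_v$ respectively. Extend $\mathbb P_0$ by drawing the indices independently of the transcript.

**Lemma B.6.** *Let $I\subset[s]$ with $|I|=q$. The density of the pair (transcript, $(i_j)_{j\in I}$) under $\mathbb Q'$, relative to $\mathbb P_0$, has $L^p$ norm at most $(1+o(1))e^{2q}$. Consequently:*

1. *the laws of the transcript under $\mathbb Q'$ and $\mathbb P_0$ are within $o(1)$ in total variation;*
2. *if $q\ge1$ and an event $\mathcal E$ depends only on this pair, then $\mathbb Q'(\mathcal E)\le8^q\,\mathbb P_0(\mathcal E)^{1-1/p}$.*

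*Proof.* Put $\mathcal L'_v=d\mathbb Q'_v/d\mathbb P_0$. Take $v_1,\dots,v_p$ whose pairwise inner products lie in $[0,\varepsilon]$. At a second half-step, consider those $v_l$ whose checks have all passed. By (i), their variables $Z$ have conditional correlations at most $2(\varepsilon+\chi)$ in absolute value. Their covariance is thus at most $(1+\rho)I$, with $\rho=2p(\varepsilon+\chi)$.

By F3 and (9), the running product of the $p$ likelihood ratios, multiplied by $\exp(-\rho\cdot\text{sum of the costs incurred})$, is a $\mathbb P_0$-supermartingale. By (v),
$$\mathbb E_0\prod_{l=1}^p\mathcal L'_{v_l}\le e^{\rho s}=\exp\big(2ps(\varepsilon+\chi)\big).$$

The $p$th moment of the density in the lemma is the mean of the left side when the $v_l$ share the indices in $I$ and are otherwise drawn independently. Draw their other indices one at a time, and let $n_*$ count the draws that repeat an earlier index. We may take $\varepsilon=(q+n_*)/s$. The count $n_*$ is dominated by a $\mathrm{Binomial}(ps,2ps/d)$ variable. Since $e^{2p}\le e^8s^2$,
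$$\mathbb Ee^{2pn_*}\le\exp(2p^2s^2e^{2p}/d)=1+o(1).$$
This proves the norm bound. Part 1 is the case $q=0$, and part 2 is Hölder's inequality. ∎

The next lemma prevents the algorithm from steering its queries towards $v$.

**Lemma B.7.** *With $\mathbb Q'$-probability at least $0.99$, either $\mathcal G$ fails or $\|b\|^2\le J$.*

*Proof.* For $i\in[d]$, put $\xi_i=\mathbf 1_{\mathcal G}\sqrt{d/(4r_0)}\,BX^\top e_i$. These vectors depend only on the transcript, and
$$\frac1d\sum_i\xi_i\xi_i^\top\preceq I,\qquad\frac1d\sum_i\|\xi_i\|^2\le s .$$
Under $\mathbb P_0$, given the transcript and any other indices, each $i_j$ is uniform on at least $d/2$ values.

Let $a_*$ be a large absolute constant. For $1\le q\le s$, set
$$R_q^2=a_*s^2/q,\qquad\delta_q=8\sqrt{a_*}\,s/q.$$
We exclude two kinds of $q$-element subfamilies of $\xi_{i_1},\dots,\xi_{i_s}$.

*Long vectors.* For a fixed subfamily, the $\mathbb P_0$-probability that all its norms exceed $R_q$ is at most $(2q/(a_*s))^q$. By Lemma B.6 and $s^{1/p}\le e$, the $\mathbb Q'$-probability that some subfamily has this property is at most
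$$\Big(\frac{es}q\Big)^q8^q\Big(\frac{2q}{a_*s}\Big)^{q(1-1/p)}\le\big(8e^2(2/a_*)^{2/3}\big)^q .$$

*Aligned short vectors.* Suppose that $q$ vectors have norm at most $R_q$ and inner product at least $\delta_q$ with some unit vector. We compress this witness by the greedy procedure for polytope distance [23].

Start with one of the vectors, and let $u$ be the point of least norm in the convex hull of those selected. Always $\|u\|\ge\delta_q$. If some vector $\xi$ has $\langle\xi,u\rangle<\|u\|^2/2$, select it. A step of size $\|u\|^2/(8R_q^2)$ from $u$ towards $\xi$ lowers the squared norm by at least $\|u\|^4/(16R_q^2)$. Thus $\|u\|^{-2}$ rises by at least $1/(16R_q^2)$.

The procedure therefore ends with at most $16R_q^2/\delta_q^2=q/4$ selected vectors. These determine a unit vector with which all $q$ vectors have inner product at least $\delta_q/2$.

For a fixed subfamily, take a union bound over the selected set and apply Chebyshev's inequality to the other vectors. The $\mathbb P_0$-probability is at most $2^q(8/\delta_q^2)^{3q/4}$. Since $1-1/p\ge2/3$, the $\mathbb Q'$-probability that some subfamily is of this kind is at most
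$$(es/q)^q\,8^q\,2^q\,(8/\delta_q^2)^{q/2}\le(16/\sqrt{a_*})^q .$$

For large $a_*$, the sum of both bounds over $q\ge1$ is less than $0.01$. Outside these events, for every unit vector and every $q$, at most $2q-2$ of the $\xi_{i_j}$ have inner product at least $\delta_q$ with it. Sorting the inner products gives
$$\Big\|\sum_j\xi_{i_j}\Big\|\le2\sum_{q\le s}\delta_q\le16\sqrt{a_*}\,sp .$$
On $\mathcal G$ it follows that
$$\|b\|^2=\frac{4r_0}{ds}\Big\|\sum_j\xi_{i_j}\Big\|^2\le1024\,a_*\eta sp^2\le J,$$
provided $c_0$ is small enough. ∎

**Proof of Proposition B.3.** We first show that the checks rarely fail. By Lemma B.6,
$$\mathbb E_{\mathbb Q'}\|X^\top v\|\le s^{-1/2}\sum_j\mathbb E_{\mathbb Q'}\|X^\top e_{i_j}\|\le8\sqrt{sT/d}.$$
So (i) fails with $\mathbb Q'$-probability at most $0.01$. By Lemmas B.4, B.6 and B.7, the probability that (iii) or (iv) fails is at most $0.02+o(1)$. Passing from $\mathbb Q'$ to $\mathbb Q$ adds at most $5\cdot10^{-4}$ in total.

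Under $\mathbb P_v$, the ratio $\mathcal L$ ever falls below $10^{-3}$ with probability at most $10^{-3}$. By Lemma B.5, check (ii) stops the transcript with $\mathbb Q$-probability at most $10^{-3}+o(1)$.

Thus the transcript stops early with $\mathbb Q$-probability at most $0.032+o(1)$. Lemma B.5 now gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le0.032+o(1)$ for the full transcript. Finally, the transcript laws under $\mathbb Q$ and $\mathbb P_0$ are within $5\cdot10^{-4}+o(1)$, by Lemmas B.5 and B.6. ∎

### B.6 From one matrix to a finite sum

We now return to the parameters of Theorem 3.2 and use a block construction in the manner of [18]. Put
$$n'=\min\{n,\lfloor\bar\kappa\rfloor\},\qquad M=\sqrt{\bar\kappa/n'}\ge1.$$
Split the coordinates into $n'$ nearly equal blocks. Since $n'(sKM)^5\le(s\kappa)^5$, each block is large enough for the preceding construction.

If $T=0$, use the construction with $G=G_0$ only. Lemma B.2 still holds, and Proposition B.3 is trivial.

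Give block $j$ a matrix $W^{(j)}$ and $\lfloor n/n'\rfloor$ identical components. Each has no linear term, and its Hessian is
$$\frac{4\mu n}{\lfloor n/n'\rfloor}\,W^{(j)}$$
on that block and zero elsewhere. Any remaining components are zero. Then $A=4\mu\bigoplus_jW^{(j)}$, and one query can be answered with one product with a single $W^{(j)}$.

In the *null* instance, draw the blocks independently from $\mathbb P_0$, each conditioned on the event of Lemma B.2. In the *planted* instance, replace a uniformly random block by a draw from $\mathbb P_v$, conditioned likewise, with $v$ drawn from the prior.

Both instances satisfy $A_{jj}\le12\mu$. They also satisfy $\|A_i\|\le C\mu n'KM^2p^3\le L$, if the constant in $\bar\kappa$ is large enough.

In the planted instance, $\mu_s(A)\le\mu/K$. In the null instance, the triangle inequality over blocks gives
$$\|A^{1/2}u\|\ge2\sqrt\mu\,\big(\|u\|-\|u\|_1/\sqrt{512s}\big).$$
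By (3), $\sqrt{2\mu_c(A)}\ge\frac32\sqrt\mu$, and hence $\mu_c(A)\ge\mu$.

Suppose that a correct algorithm makes at most $n'(T+1)/10$ queries. For the uniformly random block $j$, consider the event that the algorithm answers *large* and queries block $j$ at most $T$ times. This event has probability at least $2/3-1/10$ in the null instance, and at most $1/3$ in the planted instance.

On the other hand, once $j$, the other blocks and the algorithm's randomness are fixed, the event can be decided with $T$ products with $W^{(j)}$. By Proposition B.3, allowing $0.02$ for the conditioning, its two probabilities differ by at most $0.07$. This is a contradiction.

The number of queries therefore exceeds
$$\frac{n'(T+1)}{10}\ge\frac{n'kM}{80}\ge\frac{c\,s\sqrt{\bar\kappa\min\{n,\bar\kappa\}}}{\log(2s)\log(2K)},$$
which proves Theorem 3.2. ∎
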